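# Unsupervised Naive Bayes via Swappable Pairs: Algorithms and the Separation–Time Tradeoff

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture of $k$ product distributions can be clustered, given unlimited computation, once its classes are at total squared Hellinger distance $\Delta\gtrsim\log k$. We ask how much time this takes. For $n$ coordinates with $q$ values each and classes of equal weight, we give an algorithm whose running time is polynomial in $n$, $q$, $k$ and
$$\mathcal T=(nq/\Delta)^{\log k/\log(\Delta/\log k)} .$$
We also prove that statistical query algorithms have cost $\mathcal T^{\Omega(1)}$. Thus separation $k^{\gamma}$ permits polynomial time for every fixed $\gamma>0$. Polylogarithmic separation, which suffices for spherical Gaussians, does not suffice for statistical query algorithms. Our algorithm needs no rank, incoherence or moment condition, and no lower bound on symbol probabilities. It clusters under adversarial corruption, and on clean data it learns every class to accuracy $\varepsilon$ at cost polynomial in $1/\varepsilon$. It rests on a symmetry: two samples from the same class can exchange any of their coordinates without changing their joint law.

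## 1 Introduction

**Background.** In the naive Bayes model, the observed coordinates are independent given a hidden class. The model is used for unlabeled data in text analysis, population genetics and crowdsourcing, where each coordinate is the answer of one annotator [9]. Typically no single coordinate identifies the class, but all of them together do. One would like to know whether the classes can then be found efficiently.

For spherical Gaussians this question is well understood. Squared distance of order $\log k$ between the means is the statistical threshold [23], and $\log^{1+c}k$ suffices for polynomial time [20]. For general product distributions, no such characterization has to our knowledge been available. Distinguishability is governed by the Hellinger distance, and the corresponding geometry is unknown to the learner. It also changes from class to class, since a symbol can be common in one class and very rare in the others.

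**Contributions.** We determine the tradeoff between separation and time, up to a constant factor in the exponent.

- We give an algorithm for every separation $\Delta\ge C\log k$, with time polynomial in $n,q,k$ and $\mathcal T$ (Theorem 2). It extends to parameter estimation (Theorem 3) and to arbitrary real-valued coordinates (Corollary 1).
- We prove a statistical query (SQ) lower bound of $\mathcal T^{\Omega(1)}$ for $C\log k\le\Delta\le n/500$ (Theorem 4).

The lower bound is unconditional within the SQ model and does not cover all algorithms. Our algorithm works with the samples directly, and we do not claim an SQ implementation. No constant has been optimized.

## 2 Background

**The Naive Bayes Model.** A class $Y\in[k]$, with $k\ge2$, is drawn with probabilities $w_a\ge\alpha$. Given $Y=a$, the observation $X\in[q]^n$ has law $P_a=p_{a,1}\otimes\cdots\otimes p_{a,n}$. Write $h^2(p,p')=1-\sum_c\sqrt{p(c)p'(c)}$. The model is *$\Delta$-separated* if
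$$\sum_{i=1}^n h^2(p_{a,i},p_{b,i})\ge\Delta\qquad\text{for all }a\ne b .$$
Necessarily $\Delta\le n$ and $k\le1/\alpha$. By the Bhattacharyya bound, the Bayes classifier has error at most $ke^{-\Delta}$.

The learner knows $\alpha$ and $\Delta$ and sees unlabeled samples. Logarithms are natural unless a base is shown. For $L<\Delta$ we put
$$\mathcal T(L)=(nq/\Delta)^{L/\log(\Delta/L)} .$$

**Prior Art.** Without separation, the density of a binary mixture can be learned in time $(n/\varepsilon)^{O(k^3)}$ [13] or $O_k((n/\varepsilon)^{O(k^2)})$ [7]. If $2k-1$ coordinates each separate all class means by $\zeta$, the parameters can be identified at cost $(1/\zeta)^{O(k)}$ [14]. Methods based on low-order co-occurrences are faster, but they assume rank or incoherence conditions [1, 16, 17, 24, 25]. Najafi et al. [22] prove that separated Bernoulli mixtures can be clustered, using exhaustive search. The guarantees of [5, 6, 8] need separation polynomial in $k$, together with conditions on how it is spread over the coordinates.

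The closest upper bounds are the sum-of-squares algorithms of Hopkins and Li [15] and of Kothari, Steinhardt and Steurer [19]. They take polynomial time when the means are at *Euclidean* distance $k^\gamma$ and the higher moments of all classes are certifiably bounded at a common scale. This covers binary coordinates whose probabilities are bounded away from $0$ and $1$. It does not cover Hellinger separation in general. For example, let each $p_{a,i}$ be uniform on a random half of a large alphabet. Then $\Delta\approx n/2$, while the squared distance between the one-hot means is about $2n/q$. Rescaling by $\sqrt q$ restores the distance but makes fourth moments of order $q$.

The SQ lower bounds $n^{\Omega(\log k)}$ and $n^{\Omega(\sqrt k)}$ for product mixtures [2, 7] come with no growing separation. The lower bounds of [11] are for separated Gaussians with dependent coordinates.

We borrow several ideas. Filtering pairs of samples, instead of single samples, is due to Diakonikolas et al. [10], who assume known moment bounds. Shrinking a scale by repeated localization appears in [4, 19]. The use of sign symmetry to control self-normalized sums goes back at least to Efron [12]. Our filter differs in that it reads its normalization from the data, so it needs no moment bound.

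## 3 Proposed Approach

Given samples $x_1,\dots,x_N$, we build a graph on $[N]$ that approximates the same-class relation. Pairs $e=(v,v')\in[N]^2$ are ordered.

**Swap Symmetry.** Fix a degree $s\le n$. An *index* $I$ consists of a set $S\subseteq[n]$ of size $s$ and symbols $c_i<c_i'$ for each $i\in S$. There are $D=\binom ns\binom q2^s$ indices. Define $z(x,x')\in\{0,\pm1\}^D$ by
$$z_I(x,x')=\prod_{i\in S}\Big(\mathbf 1[x_i=c_i,\ x'_i=c'_i]-\mathbf 1[x_i=c'_i,\ x'_i=c_i]\Big),$$
and write $z(e)=z(x_v,x_{v'})$.

Swapping $x_i$ with $x_i'$ negates the entries whose set contains $i$ and fixes the rest. For two samples from one class, the swap preserves the law. Hence $\mathbb E[zz^\top]$ is diagonal, even after conditioning on the support of $z$. The following definition is the empirical form of this fact. Let $\mu=4^{-s}/D$.

**Definition 1.** A list of at most $N^2$ vectors in $\{0,\pm1\}^D$ is *balanced* if, for every set $\mathcal B$ of indices and all $I\ne J$,
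$$\Big|\sum_{z:\ z_{\mathcal B}=0}z_Iz_J\Big|\le \mu N^2/D .$$
A symmetric set $\Gamma\subseteq[N]^2$ is *protected* if $(z(e))_{e\in\Gamma}$ is a sublist of a balanced list.

**A Semidefinite Filter.** For $E\subseteq[N]^2$, let $B(E)$ be the diagonal matrix with entries $\mu N^2+\sum_{e\in E}z_I(e)^2$. For $\theta\in(0,1)$, the routine $\mathtt{Filter}(E,\theta)$ considers the program
$$\max_{\omega\in[0,1]^E}\ \sum_{e\in E}\omega_e\qquad\text{subject to}\qquad\sum_{e\in E}\omega_e\,z(e)z(e)^\top\preceq\theta^{-2}B(E).\tag{1}$$
It finds a feasible $\omega$ within $\theta N^2$ of the optimum. It *accepts* the pairs with $\omega_e\ge1/2$ and *rejects* the other pairs of $E$. The feasible set contains $[0,\mu/D]^E$, so the ellipsoid method does this in time $\mathrm{poly}(N,D,4^s,1/\theta)$.

**Localization.** One call to the filter is not enough. The symbols that distinguish two classes may be far more frequent in a third class. That class then inflates $B(E)$ and hides the difference. We therefore run the filter near each sample, and repeat as the neighborhoods shrink.

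> **Algorithm 1: $\mathtt{SwapGraph}$**
>
> **Input:** points $x_1,\dots,x_N$, degree $s$, accuracy $\beta\le1/32$.
>
> 1. Let $T\ge0$ be the least integer with $\beta^{(6/5)^T}\le1/D$. Put $\beta_t=\beta^{(6/5)^{T-t}}$ and $G_0=[N]^2$.
> 2. For $t=0,\dots,T$:
>    - For each $u\in[N]$, let $E_u=\{(v,v')\in G_t:(u,v)\in G_t\}$. Let $H_u$ be the set accepted by $\mathtt{Filter}(E_u,\beta_t^2)$.
>    - Put $(v,v')$ in $G_{t+1}$ if each of $(v,v')$ and $(v',v)$ lies in at least $\beta_tN$ of the sets $H_u$.
>
> **Output:** $G=G_{T+1}$.

A *test* is a family $\psi$ of functions $\psi_i:[q]\to[-1,1]$. Put
$$F_\psi(x)=\sum_i\psi_i(x_i),\qquad V_\psi(x)=\sum_i\psi_i(x_i)^2,\qquad Z_\psi(v,v')=|F_\psi(x_v)-F_\psi(x_{v'})| .$$

**Theorem 1.** For arbitrary input points, the output of $\mathtt{SwapGraph}$ has two properties.

1. Every protected set $\Gamma$ satisfies $|\Gamma\setminus G|\le28\beta N^2$.
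2. Every test $\psi$ satisfies
$$\frac1{N^2}\sum_{(v,v')\in G}\min\Big\{Z_\psi(v,v'),\ \frac{Z_\psi(v,v')^2}{8s+V_\psi(x_v)}\Big\}^s\le\beta^{-10}(4000s)^s .$$

The second property is a Bernstein-type bound along the edges, with the variance measured at the endpoint itself. It holds for all tests at once, including those defined by the unknown parameters. The proof is in Sec. A. Choosing one test for each pair of classes gives the main result.

**Theorem 2.** There is an absolute constant $C$ such that the following holds. Let $\varepsilon,\delta\in(0,1)$ and $L=\log\frac1{\alpha\varepsilon}$. Let the model be $\Delta$-separated with $\Delta\ge CL$. Draw
$$N\ge\mathrm{poly}\big(n,q,1/\alpha,1/\varepsilon,\log(1/\delta),\mathcal T(L)\big)$$
samples, and let an adversary who sees them replace up to $\alpha N/100$. In time $\mathrm{poly}(N)$ one can partition the samples so that, with probability at least $1-\delta$, there are $k$ parts and at most $\varepsilon\alpha N$ uncorrupted samples are misplaced, up to relabeling.

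The proof is in Sec. B. For $\alpha=1/k$ and constant $\varepsilon$, the running time specializes as follows.

| Separation (always at least $CL$) | Time |
|---|---|
| $\Delta=k^\gamma$ | $\mathrm{poly}(k)\,(nq)^{O(1+1/\gamma)}$ |
| $\Delta=\log^2k$ | $\mathrm{poly}(k)\,(nq)^{O(\log k/\log\log k)}$ |
| $\Delta=\Theta(\log k)$ | $(nq)^{O(\log k)}$ |
| $\Delta=\Omega(n)$, $q$ fixed | $\mathrm{poly}(n,k)$ |

Higher accuracy need not raise the exponent. Clustering three disjoint groups of coordinates produces three reliable, conditionally independent annotators. Their co-occurrences then determine all parameters.

**Theorem 3.** Let $L=\log(1/\alpha)$ and $\Delta\ge CL$, for a large enough absolute constant $C$. From clean samples of a $\Delta$-separated model, in time $\mathrm{poly}(n,q,1/\alpha,1/\varepsilon,\mathcal T(L))$, one can compute weights $\hat w_a$ and product distributions $\hat P_a$ with the following guarantee. With probability at least $0.9$, after relabeling, $\|\hat w-w\|_1\le\varepsilon$ and $\mathrm{TV}(\hat P_a,P_a)\le\varepsilon$ for all $a$.

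In particular, the plug-in classifier is within $O(\varepsilon)$ of the Bayes error. The proof is in Sec. C.

Since the alphabet may be large, continuous data can be binned. Let $d_{\rm K}$ denote the Kolmogorov distance.

**Corollary 1.** Let the $p_{a,i}$ be arbitrary laws on $\mathbb R$, and let $L=\log\frac1{\alpha\varepsilon}$. Suppose that $\sum_id_{\rm K}(p_{a,i},p_{b,i})^2\ge\Delta\ge CL$ for all $a\neq b$, with $C$ large enough. Then clean samples can be clustered to the accuracy of Theorem 2, with probability $0.9$, in time $\mathrm{poly}(1/\varepsilon)\,(n/\alpha)^{O(1+L/\log(\Delta/L))}$.

The classes may have equal means, or no means at all. The proof is in Sec. D.

## 4 A Matching Lower Bound

An SQ algorithm [18] submits functions $f:[q]^n\to[-1,1]$ and receives $\mathbb Ef(X)$ up to an adversarial error $\tau$. We say that it *clusters* a model if, with probability at least $2/3$, it outputs a map $[q]^n\to[k]$ whose error is at most $0.1$ after relabeling.

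**Theorem 4.** Let $k,q\ge2$ be powers of two, and let $11\log k\le\Delta\le n/500$. There is a family of $\Delta$-separated models with $k$ classes of equal weight such that:

1. In every member, any set of at most $\frac{\log k}{8\log(\Delta/\log k)}$ coordinates is uniformly distributed.
2. An SQ algorithm that clusters every member with $m$ queries of tolerance $\tau$ has $m/\tau^2\ge\frac12\,\mathcal T(\log k)^{1/16}$.

The classes are noisy codewords of a linear code, hidden among irrelevant coordinates. The distance of the code separates the classes, and its dual distance makes the low-order statistics uniform [21]. The proof is in Sec. E.

For $n\ge k$, the bound is superpolynomial whenever $\Delta=k^{o(1)}$. Theorem 2 gives polynomial time whenever $\Delta=k^{\Omega(1)}$.

## 5 Conclusion

Hellinger separation alone suffices to learn a naive Bayes model without labels, at cost polynomial in the problem size and $\mathcal T$. SQ algorithms need a fixed power of $\mathcal T$. In high dimension the polynomial-time threshold is therefore $\Delta=k^{\Omega(1)}$, subject to the SQ restriction on the lower bound. This is far above the threshold for spherical Gaussians. We have not determined the best constant in the exponent, or whether fewer samples suffice at the same running time.

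---

# Supplementary Materials

## A Proof of Theorem 1

### A.1 Properties of the Filter

**Lemma 1.** If $\Gamma$ is protected, then for every $E$ the call $\mathtt{Filter}(E,\theta)$ rejects at most $5\theta N^2$ pairs of $\Gamma\cap E$.

*Proof.* Take a balanced list containing the vectors of $\Gamma$, and mark those that come from $\Gamma\cap E$. Repeat the following step while possible. Find an index $I$ such that some remaining vectors have $z_I\ne0$ and less than a $\theta$ fraction of these are marked, and delete all of them. In total, at most $\theta N^2$ marked vectors are deleted.

The survivors are exactly the vectors that vanish on the set $\mathcal B$ of chosen indices. By balance, the off-diagonal part of their sum $\sum zz^\top$ has operator norm at most $\mu N^2$. By the stopping rule, its $I$-th diagonal entry is at most $\theta^{-1}\sum_{e\in E}z_I(e)^2$. So the set $\Gamma'$ of marked survivors satisfies
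$$\sum_{e\in\Gamma'}z(e)z(e)^\top\preceq\theta^{-1}B(E)=\theta\cdot\theta^{-2}B(E).$$

Let $\omega$ be the computed solution. Define $\omega'=1$ on $\Gamma'$ and $\omega'=(1-\theta)\omega$ elsewhere. Then $\omega'$ is feasible for (1), and
$$\sum_e\omega'_e\ge\sum_e\omega_e+\sum_{e\in\Gamma'}(1-\omega_e)-\theta N^2 .$$
Near-optimality of $\omega$ gives $\sum_{\Gamma'}(1-\omega_e)\le2\theta N^2$. Hence at most $4\theta N^2$ pairs of $\Gamma'$ are rejected. ∎

Let $\mathsf e_j$ denote the $j$-th elementary symmetric polynomial.

**Lemma 2.** Let $d\in[-2,2]^n$, $Z=|\sum_id_i|$ and $Q=\sum_id_i^2$. Then
$$Z^{2s}\le4^s(s!)^2\,\mathsf e_s(d)^2+(8sQ)^s+(8s)^{2s}.$$

*Proof.* We may assume $Z\ge8s$, $Z^2\ge8sQ$ and $\sum_id_i=Z$. We show by induction that $\mathsf e_j\ge\frac Z{2j}\mathsf e_{j-1}>0$ for $1\le j\le s$.

The induction hypothesis gives $0<\mathsf e_{j-m}\le(2s/Z)^{m-1}\mathsf e_{j-1}$ for $1\le m\le j$. Also $|\sum_id_i^m|\le2^{m-2}Q$ for $m\ge2$. Newton's identity yields
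$$j\,\mathsf e_j=\sum_{m=1}^j(-1)^{m-1}\mathsf e_{j-m}\sum_id_i^m\ \ge\ \mathsf e_{j-1}\Big(Z-\frac{2sQ}Z\sum_{m\ge0}\Big(\frac{4s}Z\Big)^m\Big)\ \ge\ \frac Z2\,\mathsf e_{j-1}.$$
Thus $\mathsf e_s\ge(Z/2)^s/s!$. ∎

For a test $\psi$ and a pair $e=(v,v')$, let $d_i(e)=\psi_i(x_{v,i})-\psi_i(x_{v',i})$ and $Q_\psi(e)=\sum_id_i(e)^2$.

**Lemma 3.** Let $H$ be the set accepted by $\mathtt{Filter}(E,\theta)$. For every test $\psi$,
$$\sum_{e\in H}Z_\psi(e)^{2s}\le2\theta^{-2}(8s)^s\Big(\sum_{e\in E}Q_\psi(e)^s+(8s)^sN^2\Big).$$

*Proof.* Define $\phi\in\mathbb R^D$ by $\phi_I=\prod_{i\in S}(\psi_i(c_i)-\psi_i(c_i'))$. Then $\mu\|\phi\|_2^2\le1$.

Fix $e$ and $S$. If the two points differ in every coordinate of $S$, then exactly one index with set $S$ has $z_I(e)\neq0$, and for it $\phi_Iz_I(e)=\prod_{i\in S}d_i(e)$. Otherwise there is no such index, and the product is zero. Therefore
$$\langle\phi,z(e)\rangle=\mathsf e_s(d(e)),\qquad\sum_I\phi_I^2z_I(e)^2=\mathsf e_s(d_1^2,\dots,d_n^2)\le Q_\psi(e)^s/s!.$$
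Evaluating the constraint of (1) at $\phi$ gives
$$\sum_{e\in H}\mathsf e_s(d(e))^2\le2\theta^{-2}\Big(\sum_{e\in E}Q_\psi(e)^s/s!+N^2\Big).$$
Now sum Lemma 2 over $H$ and use $s!\le s^s$. ∎

### A.2 Proof of Property 1

Consider round $t$. Say that a pair $(v,v')\in\Gamma\cap G_t$ *fails* if it lies in fewer than $\beta_tN$ sets $H_u$. The graph $G_t$ is symmetric, so the pair lies in exactly $\deg(v)$ sets $E_u$.

At most $2\beta_tN^2$ pairs of $G_t$ have $\deg(v)<2\beta_tN$. Every other failing pair is rejected by more than $\beta_tN$ calls. By Lemma 1, the $N$ calls make at most $5\beta_t^2N^3$ rejections of pairs in $\Gamma$. So at most $7\beta_tN^2$ pairs fail, and at most $14\beta_tN^2$ pairs of $\Gamma$ are removed.

Finally, $\sum_t\beta_t\le\beta\sum_{j\ge0}\beta^{j/5}\le2\beta$. ∎

### A.3 Proof of Property 2

Fix $\psi$, and put
$$\Lambda=(4000s)^s,\qquad\rho(v)=\sqrt{8s+V_\psi(x_v)},\qquad M_t=\frac1{N^2}\sum_{(v,v')\in G_t}|\rho(v)-\rho(v')|^{2s}.$$
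We analyze the two tests $\psi$ and $\psi^2=(\psi_i^2)_i$ together. Let $Z$ and $Q$ belong to either one, and define
$$\sigma(v,v')=\min\{Z(v,v'),\ Z(v,v')^2/\rho(v)^2\}.$$
For both tests, $\sqrt{Q(v,v')}\le\rho(v)+\rho(v')$. For $\psi^2$ we have $Z=|\rho(v)^2-\rho(v')^2|$, and so
$$\sigma(v,v')\ge|\rho(v)-\rho(v')|^2\qquad\text{for the test }\psi^2.\tag{2}$$

*One call.* Fix a round $t$ and a sample $u$. Put $\lambda=\beta_t^{-4}$ and
$$\ell_u=\frac1{N^2}\sum_{(v,v')\in E_u}\Big(|\rho(u)-\rho(v)|^{2s}+|\rho(v)-\rho(v')|^{2s}\Big),\qquad R_u=\rho(u)^{2s}+\ell_u .$$
We have $\rho(v)+\rho(v')\le5\max\{\rho(u),|\rho(u)-\rho(v)|,|\rho(v)-\rho(v')|\}$ and $8s\le\rho(u)^2$. Lemma 3 therefore gives
$$\frac1{N^2}\sum_{H_u}Z^{2s}\le2\lambda(8s)^s26^sR_u\le\lambda(416s)^sR_u .\tag{3}$$

Call $(v,v')\in E_u$ *low* if $\rho(v)^{2s}<R_u/(2\cdot4^s)$. Let $f_uN^2$ be the number of low pairs. We claim that
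$$f_uR_u\le2\cdot4^s\,\ell_u .\tag{4}$$
If $\ell_u\ge\rho(u)^{2s}$, then $R_u\le2\ell_u$ and the claim holds. Otherwise $R_u<2\rho(u)^{2s}$, so a low pair has $\rho(v)<\rho(u)/2$. Each low pair then contributes more than $R_u/(2\cdot4^s)$ to the sum defining $\ell_u$, which proves (4).

On pairs that are not low, use $\sigma^s\le2\cdot4^sZ^{2s}/R_u$ and (3). On low pairs, use $\sigma^s\le Z^s$, Cauchy–Schwarz, (3) and (4). Since $2\cdot4^s(416s)^s\le\Lambda$, we obtain
$$\frac1{N^2}\sum_{H_u}\sigma^s\le\lambda\Lambda+\sqrt{\lambda\Lambda\ell_u}.$$

*One round.* The average of $\ell_u$ over $u$ is at most $2M_t$. Each pair of $G_{t+1}$ lies in at least $\beta_tN$ sets $H_u$. By Jensen's inequality, for both tests,
$$\frac1{N^2}\sum_{G_{t+1}}\sigma^s\le\Lambda\Big(\beta_t^{-5}+\beta_t^{-3}\sqrt{2M_t/\Lambda}\Big).\tag{5}$$

*Induction.* We show that $M_t\le\Lambda\beta_t^{-12}$ for $t\le T$. Initially $M_0\le n^s\le\Lambda\binom ns\le\Lambda/\beta_0$.

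If the bound holds at $t$, the right side of (5) is at most $\Lambda(\beta_t^{-5}+\sqrt2\,\beta_t^{-9})\le\Lambda\beta_t^{-10}$. For $t<T$ this equals $\Lambda\beta_{t+1}^{-12}$, and (2) gives the bound at $t+1$. For $t=T$, inequality (5) for the test $\psi$ is Property 2. ∎

## B Proof of Theorem 2

**Parameters.** Put
$$\beta=\alpha^2\varepsilon/10^6,\qquad L'=\log(1/\beta),\qquad r=\Delta/L',\qquad s=\lceil26L'/\log r\rceil .$$
Since $\alpha\le1/2$, we have $L\le L'\le22L$. For $C$ large, $r\ge e^{26}$ and $r\ge\sqrt{\Delta/L}$. It follows that $s\le2L'\le\Delta/4$ and $s=O(1+L/\log(\Delta/L))$. Moreover,
$$(24000s/\Delta)^s\le(48000/r)^s\le r^{-s/2}\le\beta^{13}.\tag{6}$$

Next, $\Delta/s\le\min\{n,r^2\}$ gives $(\Delta/s)^s\le n\,r^{2(s-1)}\le n\beta^{-52}$. Using $nq/\Delta\ge q\ge2$,
$$D\le(enq^2/s)^s\le n\beta^{-52}(nq/\Delta)^{4s},\qquad4^s\le(nq/\Delta)^{2s}.$$
So $D$ and $4^s$ are polynomial in $n,q,1/\beta$ and $\mathcal T(L)$. Also $T=O(\log D)$ and $\beta_0\ge\min\{\beta,D^{-6/5}\}$. Hence $\mathtt{SwapGraph}$ with these parameters runs in the stated time.

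**Same-class pairs are kept.** Consider the list of vectors $z$ of all same-class pairs, before corruption. Pairs $(v,v)$ have $z=0$. Fix $\mathcal B$ and $I\ne J$.

If $I$ and $J$ have the same set $S$, then $z_Iz_J=0$ identically. Otherwise, swap a coordinate that lies in exactly one of the two sets. This preserves the law of a same-class pair and the event $z_{\mathcal B}=0$, and it negates $z_Iz_J$. So the sum in Definition 1 has mean zero.

Changing one labeled sample changes this sum by at most $4N$. By McDiarmid's inequality and a union bound, the list fails to be balanced with probability at most
$$2^{D+1}D^2\exp\big(-\mu^2N/(8D^2)\big)\le\delta/3 .$$
When it is balanced, the uncorrupted same-class pairs form a protected set. By Theorem 1, at most $28\beta N^2$ of them are missing from $G$.

**Cross-class pairs are removed.** For $a\ne b$, take the test $\psi_i=(p_{a,i}-p_{b,i})/(p_{a,i}+p_{b,i})$, with $0/0=0$. Put
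$$\Delta'=\sum_{i,c}\frac{(p_{a,i}(c)-p_{b,i}(c))^2}{p_{a,i}(c)+p_{b,i}(c)}\ge\sum_{i,c}\Big(\sqrt{p_{a,i}(c)}-\sqrt{p_{b,i}(c)}\Big)^2\ge2\Delta .$$
Then $\mathbb E_aF_\psi-\mathbb E_bF_\psi=\Delta'$ and $\mathbb E_aV_\psi+\mathbb E_bV_\psi=\Delta'$. Under either class, $F_\psi$ and $V_\psi$ are sums of independent bounded terms with total variance at most $\Delta'$. By Bernstein's inequality,
$$|F_\psi-\mathbb EF_\psi|\le\Delta'/4\quad\text{and}\quad V_\psi\le2\Delta'\tag{7}$$
hold except with probability $2e^{-3\Delta'/112}+e^{-3\Delta'/8}\le3e^{-\Delta/19}$.

Call a sample of class $a$ *typical* if (7) holds for every $b\neq a$. By Hoeffding's inequality, with probability $1-\delta/3$ the fraction of atypical samples is at most $3ke^{-\Delta/19}+\beta\le1.5\beta$. They belong to at most $3\beta N^2$ pairs.

Typical samples of classes $a$ and $b$ have $Z_\psi\ge\Delta'/2$ and $8s+V_\psi\le3\Delta'$. For such a pair, the minimum in Theorem 1 is at least $\Delta'/12\ge\Delta/6$. Summing over $(a,b)$ and using (6) and $k\le1/\beta$, the number of such pairs in $G$ is at most
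$$k^2\beta^{-10}(24000s/\Delta)^sN^2\le\beta N^2 .$$
Altogether, $G$ disagrees with the same-class relation on at most $32\beta N^2$ pairs of uncorrupted samples.

**Rounding.** With probability $1-\delta/3$, every class has at least $0.9\alpha N$ samples before corruption. Its set $C_a$ of uncorrupted samples then has size at least $0.89\alpha N$.

Let $\mathcal N(v)$ be the neighborhood of $v$ in $G$. Call $v\in C_a$ *good* if $\mathcal N(v)$ and $C_a$ differ in at most $0.01\alpha N$ uncorrupted samples. At most $3200\beta N/\alpha\le0.01\varepsilon\alpha N$ uncorrupted samples are not good.

Use the distance $|\mathcal N(u)\triangle\mathcal N(v)|/(\alpha N)$. A good $v\in C_a$ has $|\mathcal N(v)\triangle C_a|\le0.02\alpha N$. So good samples of one class are within $0.04$ of each other, and good samples of different classes are at least $1.74$ apart.

Call $u$ *central* if at least $\alpha N/2$ samples are within $0.04$ of it. Every good sample is central. Every central sample is within $0.04$ of a good one, because at most $0.02\alpha N$ samples are corrupted or not good. Hence the central samples fall into $k$ groups of diameter at most $0.12$, at mutual distance at least $1.66$. Each group contains all good samples of one class.

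We find the groups by thresholding the distance at $1$, and place the other samples arbitrarily. ∎

## C Proof of Theorem 3

**Three annotators.** Assign each coordinate to one of three groups uniformly at random. By a Chernoff bound, each group is $\Delta/6$-separated, except with total probability $3k^2e^{-\Delta/24}\le0.01$.

For each group, apply Theorem 2 to a fresh training set, with accuracy $\varepsilon_0=1/3000$ and $\delta=\varepsilon_0\alpha$. Its cost is polynomial in $n,q,1/\alpha$ and $\mathcal T(\log(1/\alpha))$. To classify a new point, insert it into the training set at a uniformly random position and cluster again. Output the original cluster that shares the most points with the new point's cluster.

The position of the new point is independent of the enlarged sample. So, except with probability $3\varepsilon_0\alpha$, both runs succeed and the new point is placed correctly. In that case its cluster shares at least $(0.9-3\varepsilon_0)\alpha N$ points with the original cluster of its class, and at most $3\varepsilon_0\alpha N$ with any other. By Markov's inequality, with probability $0.99$ over the training set the classifier has error at most $\alpha/10$.

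We obtain classifiers $g_1,g_2,g_3$ whose outputs on a fresh sample are independent given $Y$. Matching labels of two classifiers co-occur with probability at least $0.8\alpha$, and other labels with probability at most $0.2\alpha$. This lets us align their labels.

Let $A_m(c,a)=\Pr(g_m=c\mid Y=a)$ and $W=\mathrm{Diag}(w)$. Each $A_m$ is column-stochastic with diagonal entries at least $0.9$. In the $\ell_1$ operator norm, $\|A_m\|=1$ and $\|A_m^{-1}\|\le1.25$.

**Their confusion matrices.** We use the standard three-view eigenvector argument [1, 3]. Let $R$ be the joint law of $(g_1,g_2)$, and let $R_c$ be the matrix of probabilities $\Pr(g_1=\cdot,\ g_2=\cdot,\ g_3=c)$. Then
$$R=A_1WA_2^\top,\qquad R_cR^{-1}=A_1\,\mathrm{Diag}(A_3(c,\cdot))\,A_1^{-1}.$$
One eigenvalue of $R_cR^{-1}$ is at least $0.9$, and the others are at most $0.1$. The leading eigenvector, scaled to sum to one, is column $c$ of $A_1$.

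Suppose $R_cR^{-1}$ is perturbed by $\xi\le0.1$ in norm. In the basis $A_1$, a diagonal matrix is then perturbed by at most $1.25\xi$. By Gershgorin's theorem, exactly one eigenvalue has modulus above $1/2$. The eigenvalue equation shows that its eigenvector $y$ has $\sum_{a\ne c}|y_a|\le4\xi\|y\|_1$. So $A_1$ is recovered to within $O(\xi)$. By symmetry, so are $A_2$ and $A_3$. Applying $A_1^{-1}$ to the law of $g_1$ gives $w$.

**The coordinates.** Once one annotator is known, pairwise co-occurrences determine the others by a linear system, as in [16, 25]. For coordinate $i$, choose a group $m$ that does not contain it. The joint law of $(g_m,X_i)$ is the matrix $A_mW\Pi_i$, where row $a$ of $\Pi_i$ is $p_{a,i}$. We solve for $\Pi_i$ and project its rows onto the simplex.

Every inverse used above has norm $\mathrm{poly}(1/\alpha)$. Hence $\mathrm{poly}(nq/(\alpha\varepsilon))$ fresh samples give $w$ to within $\varepsilon$, and every $p_{a,i}$ to within $\varepsilon/n$ in total variation, with probability $0.99$. Subadditivity of total variation over coordinates completes the proof. ∎

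## D Proof of Corollary 1

Draw $m$ extra samples. In each coordinate, use as bins the observed values and the open intervals into which they cut the line. Thus $q\le2m+1$.

Put $\zeta=\alpha/(4n)$. Under the quantile transform, an interval of mixture mass above $\zeta$ contains a cell of a fixed grid of mesh $\zeta/2$. So for $m=O(\zeta^{-1}\log(n/\zeta))$, with probability $0.99$ every open bin has mixture mass at most $\zeta$. It then has mass at most $1/(4n)$ under each class.

The binned laws therefore satisfy $\mathrm{TV}\ge d_{\rm K}-1/(4n)$, and so $h^2\ge\mathrm{TV}^2/2\ge d_{\rm K}^2/2-1/(4n)$. The binned model is $\Delta/4$-separated, and Theorem 2 applies. ∎

## E Proof of Theorem 4

**The code.** Put $r=\log_2k$, $b=\lceil10\Delta\rceil$ and $t=r/(4\log_2(b/r))$. The hypotheses give $16\le b/r\le(\Delta/\log k)^2$. Hence
$$t\ge\frac{\log k}{8\log(\Delta/\log k)} .$$

We use the Gilbert–Varshamov argument. Take a uniformly random $r\times b$ matrix over $\mathbb F_2$. The probability that some nontrivial combination of its rows has weight below $b/4$ is at most $2^re^{-b/8}<0.3$. If $t\ge1$, then $r\ge16$, and the probability that its kernel contains a nonzero vector of weight at most $t$ is at most
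$$(eb/t)^t\,2^{-r}\le2^{-r/4}\le1/16 .$$
If $t<1$, there is no such vector. So there is a linear code $\mathcal C\subseteq\mathbb F_2^b$ with $k$ words, distance at least $b/4$, and dual distance greater than $t$.

**The family.** Identify $[q]$ with $\mathbb F_2^{\log_2q}$, and let $U$ be uniform on $[q]^n$. Take $b$ disjoint blocks of $\lfloor n/b\rfloor$ coordinates each. In block $j$, choose a coordinate $i_j$ and a nontrivial character $\chi_j$. The number of choices per block is
$$M=\lfloor n/b\rfloor(q-1)\ge\frac{nq}{24\Delta}\ge\max\big\{41,\sqrt{nq/\Delta}\big\}.$$
Also choose a sign $\xi_j$. All choices are uniform and independent, and $\mathbb E_*$ denotes the average over them.

The class $c\in\mathcal C$ has density
$$\prod_{j=1}^b\big(1+0.8\,(-1)^{c_j}\,\xi_j\,\chi_j(x_{i_j})\big)$$
with respect to $U$. This is a product distribution. Each position in which two codewords differ contributes $h^2=0.4$, so the separation is at least $b/10\ge\Delta$.

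The uniform mixture $P$ has density
$$\sum_{y\in\mathcal C^\perp}0.8^{|y|}\prod_{j:\,y_j=1}\xi_j\,\chi_j(x_{i_j}).$$
Every nonconstant term involves more than $t$ coordinates. This proves Part 1.

**Queries.** Fix a function $f$ and expand it in characters, as in [2]. The random signs cancel the cross terms between different $y$. Each character of $[q]^n$ can arise from at most one $y$, and then it arises with probability $M^{-|y|}$. By Parseval's identity,
$$\mathbb E_*(\mathbb E_Pf-\mathbb E_Uf)^2\le M^{-t}\,\mathbb E_Uf^2,\qquad\mathbb E_*(\mathbb E_{P_c}f-\mathbb E_Uf)^2\le M^{-1}\,\mathbb E_Uf^2.\tag{8}$$

Fix the algorithm's random bits and answer every query $f$ by $\mathbb E_Uf$. This determines $m$ queries and an output $g:[q]^n\to[k]$, none of which depends on the hidden choices. By (8) and Markov's inequality, all the answers are valid except with probability $m\tau^{-2}M^{-t}$.

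**The output.** Define
$$\Phi=\frac1k\sum_{c\in\mathcal C}\sum_{l\in[k]}\big(P_c(g=l)-U(g=l)\big)^2 .$$
By (8), $\mathbb E_*\Phi\le1/M$. If $g$ has error at most $0.1$ under a relabeling $\pi$, then Jensen's inequality gives
$$\Phi\ge\Big(\frac1k\sum_c\big(P_c(g=\pi(c))-U(g=\pi(c))\big)\Big)^2\ge(0.9-1/k)^2\ge0.16 .$$
This has probability at most $6.25/M<1/6$.

Success with probability $2/3$ therefore requires $m\tau^{-2}M^{-t}\ge1/2$. Since $M^t\ge\mathcal T(\log k)^{1/16}$, Part 2 follows. ∎
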